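\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\uq}{\underline{q}}
\newcommand{\Gini}{\operatorname{Gini}}

\title{Worst-Case Optimal Congestion Pricing and Revenue Refunding\\ with Private Values of Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Congestion pricing and revenue refunding (CPRR) schemes return toll revenue to road users. Jalota et al.\ proved that, among the schemes that leave no user worse off, a single one minimizes both total system cost and wealth inequality. Their theorem assumes linear costs and a planner who knows every user's value of time. We extend it to private and possibly nonlinear time costs. The planner observes each user's origin, destination and income, but knows only a convex range for her time cost, such as an interval of values of time. Our policy caps edge flows, uses tolls that clear the caps, and rotates among at most $m+1$ sets of caps, where $m$ is the number of uncertain parameters. On average over the rotation, no user is worse off. Among all policies with this property, including those with complete information, it guarantees the largest cost saving and certifies the least unequal incomes. Without uncertainty, this gives back the earlier theorem. If time costs are known up to a factor $\kappa$, one fixed set of caps keeps the realized cost within a factor $\kappa^2$ of optimal, and the realized Lorenz curve within an explicit additive error proportional to $1-\kappa^{-2}$. In the worst case, no incentive compatible, budget-balanced mechanism that leaves no user worse off improves either constant.
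\end{abstract}

\section{Introduction}

Tolls can steer selfish drivers to an efficient use of a road network~\cite{pigou}, but they tend to increase wealth inequality~\cite{gemici}. One remedy is to return the revenue as lump-sum refunds. Guo and Yang~\cite{guo} showed that any toll that lowers total cost can be paired with refunds that make it \emph{user-favorable}, meaning that nobody is worse off than without tolls. Jalota, Solovey, Gopalakrishnan, Zoepf, Balakrishnan and Pavone~\cite[Theorem 1]{jalota} then proved that efficiency and equity do not conflict among such schemes: one user-favorable congestion pricing and revenue refunding (CPRR) scheme has both the lowest total system cost and the lowest wealth inequality.

That scheme pays each user a refund that depends on her value of time. A public authority can verify an income or a trip, but it cannot verify a value of time, and two neighbors with the same income and commute would both claim the larger refund. Jalota et al.\ examine incomplete information numerically and leave its theory, as well as nonlinear costs, to future work.

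\paragraph{Contributions.}
We extend the optimality theorem in both directions. Users fall into observable classes, defined by income and origin-destination (O-D) pair. For each class, the planner knows only a compact, convex, finite-dimensional set that contains its members' time-cost functions. Refunds may depend only on the class.

\begin{enumerate}
\item \emph{We prove that complete information does not improve what can be guaranteed, in efficiency or in equity.} Let $S^*$ be the smallest saving that a fully informed planner obtains over all populations consistent with the given ranges. We construct one user-favorable policy that saves at least $S^*$ in every population. It also minimizes the inequality of certified incomes, defined as the lowest untolled income in a class plus the gain guaranteed to that class (Theorem~\ref{thm:main}). The policy rotates among at most $m+1$ sets of edge caps, where $m$ is the number of uncertain parameters, and costs are averaged over the rotation. The bound $m+1$ is tight. The case $m=0$ contains the theorem of~\cite{jalota}.

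\item \emph{We determine the worst-case loss in realized cost and realized inequality.} Suppose time costs within a class differ by a factor of at most $\kappa$. A policy without rotation then has cost at most $\kappa^2$ times the optimum in every population. Its Lorenz curve is within an explicit multiple of $1-\kappa^{-2}$ of that of every user-favorable scheme (Theorem~\ref{thm:pointwise}). Both constants are best possible for user-favorable, incentive compatible mechanisms, even if the distribution of values of time is known (Theorem~\ref{thm:tight}).

\item \emph{We give thresholds for exact efficiency when that distribution is known.} The system optimum is user-favorable with anonymous refunds whenever the untolled cost is at least $\kappa^2$ times the optimum. The threshold falls to $1+8(\kappa-1)^2$ if travel times are polynomials with nonnegative coefficients, of any degree, and all values of time lie in one interval of ratio $\kappa\le 5/4$. The first threshold is sharp, and the second has the right order in $\kappa-1$ (Proposition~\ref{prop:exact}).
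\end{enumerate}

Theorem~\ref{thm:tight} shows that the conclusion of~\cite{jalota} cannot hold population by population for any $\kappa>1$. This is why our exact result concerns guarantees. We also assume that tolls adjust until they clear the caps, as prices would in a permit market.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:caps} introduces cap policies, and Section~\ref{sec:optimal} proves their optimality. Section~\ref{sec:realized} treats realized cost and inequality. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss limitations and open questions. The appendix contains the deferred proofs.

\section{Related Work}\label{sec:related}

The work closest to ours is~\cite{jalota}. We reuse two of its ideas: a user-favorable scheme amounts to a division of the cost saving, and for the Gini coefficient the best division is max-min. The Lorenz optimality of max-min transfers is classical; see Fei~\cite{fei}.

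Refunds that ignore values of time were studied by Eliasson~\cite{eliasson} for a single O-D pair. Guo and Yang~\cite{guo} gave a sufficient condition for such refunds to be user-favorable in general networks, in terms of the average toll and average travel time of each O-D pair. Our compensation argument builds on theirs. Papadopoulos et al.~\cite{papadopoulos} design truthful, Pareto-improving pricing and routing for trucks by nonconvex optimization and evaluate it by simulation. Maheshwari et al.~\cite{maheshwari} optimize an equity objective over the tolls that minimize total travel time, given the demand of each type. We are not aware of an earlier result that matches the complete-information guarantee, or that gives tight bounds on the resulting loss of efficiency and equity.

Our instruments are also known. Tolls arise as multipliers of edge capacities in~\cite{larsson,fleischer,karakostas}, and Lemma~\ref{lem:clear} is a version of that argument. Markets for road permits and credits are studied in~\cite{akamatsu,yangwang}, and Daganzo~\cite{daganzo} obtains Pareto improvements by treating a user differently on different days. Compensating an agent so that a reference bundle stays affordable is the standard proof of gains from trade~\cite{grandmont}. In mechanism design, Kang~\cite{kang} compares price and quantity regulation of an externality by worst-case surplus. Our lower bounds rest on the free-rider problem for public goods in large populations~\cite{mailath}.

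\section{Preliminaries}\label{sec:model}

This section defines the traffic model, the schemes we compare, and the criteria by which we compare them.

\subsection{Traffic Flow with Private Time Costs}

The network is a finite directed graph with edge set $E$. Each edge has a continuous, strictly increasing travel time $t_e:\mathbb{R}_{\ge0}\to\mathbb{R}_{\ge0}$. Under edge flows $x$, a path $P$ takes time $T_P(x)=\sum_{e\in P}t_e(x_e)$.

There are finitely many \emph{classes} $i$. Class $i$ has demand $d_i>0$, ex-ante income $q_i^0$, and an O-D pair with distinct endpoints and a nonempty set $\Pa_i$ of simple paths. Let $D=\sum_i d_i$. A user of class $i$ who travels for time $T$ bears a private cost $\phi(T)$, where $\phi\in\Phi_i$. The set $\Phi_i$ is a nonempty, compact, convex subset of a finite-dimensional space of continuous functions on $\mathbb{R}_{\ge0}$. Its members are nonnegative and strictly increasing. We write
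\[
\Phi=\prod_i\Phi_i,\qquad m=\sum_i\dim\Phi_i,
\]
where $\dim$ is affine dimension. The instance has \emph{spread} $\kappa\ge1$ if $\phi\le\kappa\phi'$ pointwise for all $i$ and all $\phi,\phi'\in\Phi_i$.

In the \emph{linear case}, $\Phi_i=\{T\mapsto vT: v\in[a_i,b_i]\}$ with $a_i>0$. Then $m$ counts the classes with $a_i<b_i$, and the spread is $\max_i b_i/a_i$. The model of~\cite{jalota} is the linear case with $m=0$.

The planner knows the data above but not the \emph{population} $F$. A population divides each class $i$ into a finite set $\G_i$ of groups, with demands $d_g>0$ and time costs $\phi_g\in\Phi_i$. Whenever $g$ and $i$ appear together, $i$ is the class of $g$. We identify a \emph{profile} $\varphi=(\varphi_i)\in\Phi$ with the population in which each class is a single group.

A flow $f=(f_{P,g})$ routes the demand of each group on its paths. If its edge flows are $x$, its total system cost is
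\[
C^F(f)=\sum_{g}\sum_{P} f_{P,g}\,\phi_g(T_P(x)).
\]
Let $C^*(F)=\min_f C^F(f)$. A \emph{class flow} $h=(h_{P,i})$ routes the demand of each class.

\subsection{CPRR Schemes and Policies}

For tolls $\tau\in\mathbb{R}^E_{\ge0}$, write $\tau(P)=\sum_{e\in P}\tau_e$. A flow is a \emph{$\tau$-equilibrium} if each group uses only paths that minimize $\phi_g(T_P(x))+\tau(P)$. This is the exogenous equilibrium of~\cite{jalota}.

Without tolls, every user takes a fastest path. The untolled edge flows $x^0$ are therefore unique~\cite{sheffi} and do not depend on the population. Let $T_i^0$ be the untolled travel time of class $i$, and let $C_0(F)=\sum_g d_g\phi_g(T_i^0)$.

\begin{definition}[CPRR Scheme]
A \emph{static} CPRR scheme consists of tolls $\tau$, a $\tau$-equilibrium with edge flows $x$, and refunds $r_g\in\mathbb{R}$ with $\sum_g d_gr_g=\tau\cdot x$. A \emph{rotating} scheme runs finitely many static schemes, called phases, on fractions $\lambda_j>0$ of the days, where $\sum_j\lambda_j=1$. Refunds are \emph{anonymous} if in each phase they depend only on the class.
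\end{definition}

We compare our schemes with a larger family, in which the planner may dictate routes and payments.

\begin{definition}[Outcome and Policy]
An \emph{outcome} for $F$ consists of finitely many flows $f^j$, with edge flows $x^j$ and weights $\lambda_j>0$ summing to one, and net payments $p_g$ with $\sum_g d_gp_g=0$. Its cost is $C=\sum_j\lambda_jC^F(f^j)$. The travel cost and the gain of group $g$ are
\[
\mu_g=\frac1{d_g}\sum_j\lambda_j\sum_P f^j_{P,g}\,\phi_g(T_P(x^j))+p_g,
\qquad \Delta_g=\phi_g(T_i^0)-\mu_g .
\]
The outcome is \emph{user-favorable} if every $\Delta_g\ge0$. It is \emph{incentive compatible} if no user lowers her travel cost by adopting the route distribution and payment of another group in her class. A \emph{policy} assigns an outcome to every population, and it has one of these properties if all its outcomes do.
\end{definition}

A policy may thus use complete information. Every CPRR scheme gives an outcome, in which $p_g$ is the average toll minus the average refund. With anonymous refunds, this outcome is incentive compatible. Since payments sum to zero, every outcome satisfies
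\begin{equation}\label{eq:account}
\sum_g d_g\Delta_g=C_0(F)-C\le C_0(F)-C^*(F).
\end{equation}

\subsection{Efficiency and Inequality Metrics}

Following~\cite{gemici,jalota}, the ex-post income of group $g$ is $q_i^0-\beta\mu_g$ for a constant $\beta>0$. The lowest untolled income possible in class $i$ is
\[
\uq_i=q_i^0-\beta\max_{\phi\in\Phi_i}\phi(T_i^0),
\]
and we assume that it is positive.

\begin{definition}[Guarantees]
For a user-favorable policy $M$, the \emph{guaranteed saving}, \emph{guaranteed gains} and \emph{certified incomes} are
\[
\sigma(M)=\inf_F\,(C_0(F)-C),\qquad
\gamma_i(M)=\inf_F\min_{g\in\G_i}\Delta_g,\qquad
q_i(M)=\uq_i+\beta\gamma_i(M),
\]
where $C$ and $\Delta_g$ refer to the outcome that $M$ assigns to $F$.
\end{definition}

In every population, each user of class $i$ has ex-post income at least $q_i(M)$.

An \emph{inequality measure} is a lower semicontinuous function $W$ of positive class incomes with $W(q+\eta\mathbf 1)\le W(q)$ for all $\eta\ge0$. The latter is the constant income transfer property, which follows from the progressive tax axiom of~\cite{jalota}. Semicontinuity serves only to ensure that a minimizer exists, which the proof in~\cite{jalota} also needs.

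For positive group incomes $y$, let $Q_y=\sum_g d_gy_g$. The total income of the poorest mass $u\in[0,D]$ is
\[
\Lambda_y(u)=\min\Big\{\sum_g n_gy_g:\ 0\le n_g\le d_g,\ \sum_g n_g=u\Big\}.
\]
This function is convex, with $\Lambda_y(0)=0$. The Lorenz curve is $L_y=\Lambda_y/Q_y$, and the discrete Gini coefficient is
\[
\Gini(y)=\frac{1}{2DQ_y}\sum_{g,g'}d_gd_{g'}|y_g-y_{g'}|=1-\frac2D\int_0^DL_y(u)\,du .
\]
A function $W$ is \emph{Lorenz-consistent} if $L_y\ge L_{y'}$ implies $W(y)\le W(y')$. The Gini, Theil and Atkinson indices are examples. Since $\Lambda_{y+\eta\mathbf 1}(u)=\Lambda_y(u)+\eta u$ and $L_y(u)\le u/D$, we have
\begin{equation}\label{eq:shift}
L_{y+\eta\mathbf 1}\ge L_y\qquad\text{for all }\eta\ge0.
\end{equation}

\section{User-Favorable Schemes with Anonymous Refunds}\label{sec:caps}

In this section we fix target flows in advance and let the tolls respond to the population. Each user is refunded the tolls she would pay on the target routes of her class, less a fixed fee. She can always fall back on those routes, so her cost has a bound that does not involve the tolls.

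\subsection{Cap Policies}

A \emph{plan} $\pi$ is a finite list of class flows $h^j$, with edge flows $\hat x^j$ and weights $\lambda_j>0$ summing to one. A single class flow is a plan with one phase. For $\phi\in\Phi_i$, define
\[
K_i(\phi,\pi)=\frac1{d_i}\sum_j\lambda_j\sum_P h^j_{P,i}\,\phi(T_P(\hat x^j)),
\qquad
w_i(\pi)=\min_{\phi\in\Phi_i}\big[\phi(T_i^0)-K_i(\phi,\pi)\big].
\]
Every user of class $i$ is willing to pay $w_i(\pi)$, which may be negative, for the plan. Let $C^F(\pi)=\sum_g d_gK_i(\phi_g,\pi)$. Because $\Phi$ is a product, the total of these amounts is
\begin{equation}\label{eq:R}
R(\pi):=\sum_i d_iw_i(\pi)=\min_{\varphi\in\Phi}\big[C_0(\varphi)-C^\varphi(\pi)\big].
\end{equation}

\begin{definition}[Cap Policy]
Take a plan $\pi$ and transfers $c_i\ge0$ with $\sum_id_ic_i=R(\pi)$. In phase $j$, the \emph{cap policy} $(\pi,c)$ uses any tolls $\tau^j\ge0$ and $\tau^j$-equilibrium $f^j$ that \emph{clear the caps}:
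\begin{equation}\label{eq:clear}
x^j_e\le\hat x^j_e\quad\text{and}\quad\tau^j_e(\hat x^j_e-x^j_e)=0\qquad\text{for all }e\in E.
\end{equation}
It pays the anonymous refunds
\[
r_i^j=\frac1{d_i}\sum_Ph^j_{P,i}\,\tau^j(P)-\big(w_i(\pi)-c_i\big).
\]
\end{definition}

Equivalently, each user of class $i$ pays the fee $w_i(\pi)-c_i$ and receives $\sum_{P\ni e}h^j_{P,i}/d_i$ tradable permits for each edge $e$. Condition~\eqref{eq:clear} says that the permit market clears. Neither the permits nor the fees depend on the population.

\begin{lemma}[Clearing Tolls]\label{lem:clear}
For every population and every class flow $h$ with edge flows $\hat x$, some tolls $\tau\ge0$ and some $\tau$-equilibrium clear the caps $\hat x$.
\end{lemma}

\begin{proof}
The set $\Omega$ of flows whose edge flows are at most $\hat x$ is a polytope. It contains the proportional flow $f_{P,g}=h_{P,i}d_g/d_i$. By the Hartman--Stampacchia theorem~\cite{hartman}, for any continuous map $A$ on a nonempty compact convex set $\Omega\subset\mathbb{R}^n$, some $f\in\Omega$ minimizes $f'\mapsto A(f)\cdot f'$ over $\Omega$. Apply this with $A_{P,g}(f)=\phi_g(T_P(x))$, where $x$ denotes the edge flows of $f$.

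The resulting $f$ solves a linear program. Let $\tau_e\ge0$ and $\nu_g$ be optimal dual variables for the caps and the demands. Dual feasibility gives $\phi_g(T_P(x))+\tau(P)\ge\nu_g$ for all $P\in\Pa_i$. Complementary slackness gives equality when $f_{P,g}>0$, and it also gives~\eqref{eq:clear}.
\end{proof}

All results below hold for every choice of clearing tolls and equilibrium. In the linear case, all $\tau$-equilibria have the same edge flows~\cite{yanghuang}, so the tolls alone enforce the caps.

\subsection{Guarantees of Cap Policies}

\begin{proposition}[Cap Policies are User-Favorable]\label{prop:cap}
For every population $F$, the cap policy $(\pi,c)$ satisfies the following.
\begin{enumerate}
\item[(i)] In each phase, total refunds equal the toll revenue.
\item[(ii)] Every group has gain $\Delta_g\ge c_i$.
\item[(iii)] $C^F(f^j)\le C^F(f')$ for every flow $f'$ with edge flows $\hat x^j$. In particular, $C\le C^F(\pi)$.
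\end{enumerate}
\end{proposition}

\begin{proof}
The fees sum to zero, so $\sum_id_ir_i^j=\tau^j\cdot\hat x^j$. By~\eqref{eq:clear}, this equals $\tau^j\cdot x^j$, which proves (i).

In phase $j$, a user of group $g$ takes a cheapest path. Her cost is at most the average cost of the paths of $h^j$. Since $x^j\le\hat x^j$, it is at most
\[
\frac1{d_i}\sum_Ph^j_{P,i}\big[\phi_g(T_P(\hat x^j))+\tau^j(P)\big]-r_i^j
=\frac1{d_i}\sum_Ph^j_{P,i}\,\phi_g(T_P(\hat x^j))+w_i(\pi)-c_i .
\]
Averaging over the phases gives $\mu_g\le K_i(\phi_g,\pi)+w_i(\pi)-c_i\le\phi_g(T_i^0)-c_i$. This proves (ii).

Comparing with the paths of $f'$ in the same way gives $C^F(f^j)+\tau^j\cdot x^j\le C^F(f')+\tau^j\cdot\hat x^j$, and the toll terms cancel. Taking $f'$ to be the proportional flow of $h^j$ and averaging over $j$ gives $C\le C^F(\pi)$.
\end{proof}

\section{Optimal CPRR Policies under Private Information}\label{sec:optimal}

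We now show that a suitable cap policy is optimal for both efficiency and equity. The benchmark is the smallest saving available to a fully informed planner,
\[
S^*=\min_{\varphi\in\Phi}\big[C_0(\varphi)-C^*(\varphi)\big]\ge0 .
\]
The bracket is a maximum of affine functions of $\varphi$, so it is lower semicontinuous and the minimum is attained.

\begin{theorem}[Optimal CPRR Policy]\label{thm:main}
For every inequality measure $W$, there is a user-favorable cap policy $M^*$ with at most $m+1$ phases such that every user-favorable policy $M$, including any that uses complete information, satisfies
\[
\sigma(M)\le\sigma(M^*)=S^*
\qquad\text{and}\qquad
W(q(M^*))\le W(q(M)).
\]
Moreover, a single such cap policy satisfies these inequalities for all Lorenz-consistent $W$ at once.
\end{theorem}

The proof uses two lemmas. The first shows that a plan chosen before the population is known can raise the full amount $S^*$. Because total cost is not convex in the flow, we average over days rather than over flows.

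\begin{lemma}[Optimal Plan]\label{lem:minimax}
Every plan has $R(\pi)\le S^*$. Some plan $\pi^*$ with at most $m+1$ phases has $R(\pi^*)=S^*$.
\end{lemma}

\begin{proof}
For a class flow $h$, let $s_h(\varphi)=C_0(\varphi)-C^\varphi(h)$. The untolled times do not depend on $\varphi$, so $s_h$ belongs to the $(m+1)$-dimensional space of affine functions on $\Phi$. It depends continuously on $h$. Hence the set $X$ of all $s_h$ is compact, and so is its convex hull.

Plans correspond to the points $s=\sum_j\lambda_js_{h^j}$ of $\operatorname{conv}X$, and $R(\pi)=\min_\varphi s(\varphi)$ by~\eqref{eq:R}. The function $(s,\varphi)\mapsto s(\varphi)$ is affine in each argument, and both sets are compact and convex. Von Neumann's minimax theorem gives a saddle point $(s^*,\varphi^*)$ and
\[
\max_\pi R(\pi)=\min_{\varphi\in\Phi}\max_hs_h(\varphi)=S^*.
\]

Every $s\in X$ has $s(\varphi^*)\le S^*$, while $s^*(\varphi^*)=S^*$. Thus $s^*$ is a convex combination of points of $X$ in the hyperplane $\{s:s(\varphi^*)=S^*\}$, which has dimension $m$. By Carath\'eodory's theorem, $m+1$ of these points suffice.
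\end{proof}

The second lemma concerns the division of an amount $R\ge0$. The \emph{max-min transfers} are $c_i=(z_i-\uq_i)/\beta$, where $z_i=\max\{\uq_i,\ell\}$ and the level $\ell\ge\min_i\uq_i$ is fixed by $\sum_id_ic_i=R$. We also regard $z$ as a vector of group incomes.

\begin{lemma}[Max-Min Transfers]\label{lem:level}
Let $y$ be group incomes with $y_g\ge\uq_i$ for all $g$ and $Q_y\ge Q_z$. Then $\Lambda_y(u)\le\Lambda_z(u)+Q_y-Q_z$ for all $u\in[0,D]$.
\end{lemma}

\begin{proof}
Let $u_0>0$ be the mass of users with $z_i=\ell$. For $u\ge u_0$, choose a minimizer $n$ in the definition of $\Lambda_z(u)$. It includes all of these users, and every other user has $z_i=\uq_i\le y_g$. Therefore
\[
\Lambda_y(u)\le Q_y-\sum_g(d_g-n_g)y_g\le Q_y-\sum_g(d_g-n_g)z_i=\Lambda_z(u)+Q_y-Q_z.
\]
For $u<u_0$, convexity gives $\Lambda_y(u)\le(u/u_0)\Lambda_y(u_0)\le\ell u+Q_y-Q_z$, and $\ell u=\Lambda_z(u)$.
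\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varphi^*$ attain the minimum that defines $S^*$. For any user-favorable policy $M$, apply~\eqref{eq:account} to every population, and in particular to $\varphi^*$. This gives
\begin{equation}\label{eq:upper}
\sum_id_i\gamma_i(M)\le\sigma(M)\le S^*.
\end{equation}

Let $\Gamma=\{c\ge0:\sum_id_ic_i=S^*\}$. For $c\in\Gamma$, let $M_c$ be the cap policy $(\pi^*,c)$. Proposition~\ref{prop:cap} shows that $M_c$ is user-favorable and $\gamma(M_c)\ge c$. Together with~\eqref{eq:upper}, this forces $\gamma(M_c)=c$ and $\sigma(M_c)=S^*$.

Choose $c^*$ to minimize $W(\uq+\beta c)$ over the compact set $\Gamma$, and let $M^*=M_{c^*}$. Given $M$, by~\eqref{eq:upper} there is $\eta\ge0$ with $c=\gamma(M)+\eta\mathbf 1\in\Gamma$. Then
\[
W(q(M^*))\le W(\uq+\beta c)=W(q(M)+\beta\eta\mathbf 1)\le W(q(M)).
\]

For the last claim, take $c^*$ to be the max-min transfers for $R=S^*$, so that $q(M^*)=z$. The vector $\uq+\beta c$ has the same total as $z$. Lemma~\ref{lem:level} and~\eqref{eq:shift} give $L_z\ge L_{\uq+\beta c}\ge L_{q(M)}$.
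\end{proof}

\begin{corollary}[Complete Information]\label{cor:complete}
Let $m=0$, with linear or nonlinear time costs, and let each class be one group. For every inequality measure $W$, some user-favorable static CPRR scheme minimizes both total system cost and the inequality of ex-post incomes among all user-favorable outcomes. One scheme does so for all Lorenz-consistent $W$ at once.
\end{corollary}

\begin{proof}
Any user-favorable outcome extends proportionally to populations that split classes into identical groups. The resulting policy has the outcome's saving as its guaranteed saving, and the outcome's ex-post incomes as its certified incomes. The policy $M^*$ has one phase, and its realized gains are exactly $c^*$ by~\eqref{eq:account}. Now apply Theorem~\ref{thm:main}.
\end{proof}

\paragraph{Significance of Theorem~\ref{thm:main}.}
The linear case of Corollary~\ref{cor:complete} contains Theorem~1 of~\cite{jalota}. For general $m$, the proof shows that the guaranteed gains of any fully informed user-favorable policy are matched, class by class, by a policy that never learns a value of time. This holds for each network and each choice of ranges. In particular, a strict gain can be guaranteed to all users if and only if the untolled equilibrium is inefficient for every profile in $\Phi$.

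The rotation cannot be shortened in general, as we prove in Appendix~\ref{app:phases}.

\begin{proposition}[Number of Phases]\label{prop:phases}
For every $m\ge1$, there is a linear instance with $m$ uncertain classes in which every user-favorable, incentive compatible policy with $\sum_id_i\gamma_i=S^*$ uses at least $m+1$ phases on some population.
\end{proposition}

When $W$ is the Gini coefficient and incomes are too far apart to be equalized, the conclusion of Theorem~\ref{thm:main} requires $\sum_id_i\gamma_i=S^*$. The reason is that a positive constant transfer strictly lowers a positive Gini coefficient.

\section{Realized Efficiency and Equity}\label{sec:realized}

We next compare a cap policy, population by population, with the best that complete information allows.

\subsection{Tight Bounds on Cost and Inequality}

Let $\bar C_0=\max_{\varphi\in\Phi}C_0(\varphi)$ be the largest possible untolled cost. For an instance of spread $\kappa$, define
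\[
Q^*(F)=\sum_id_iq_i^0-\beta C^*(F),\qquad
\theta_F=\Big(1-\frac1{\kappa^2}\Big)\frac{\beta\bar C_0}{Q^*(F)} .
\]
Here $Q^*(F)$ is the total ex-post income at the system optimum.

\begin{theorem}[Realized Cost and Inequality]\label{thm:pointwise}
Every instance of spread $\kappa$ has a user-favorable cap policy with one phase such that, for every population $F$, its cost $C$ and ex-post incomes $y$ satisfy
\[
C\le\kappa^2C^*(F),\qquad L_y\ge L_{y'}-\theta_F,\qquad \Gini(y)\le\Gini(y')+2\theta_F,
\]
where $y'$ is the vector of ex-post incomes of any user-favorable outcome for $F$. The policy of Theorem~\ref{thm:main} with max-min transfers satisfies the same bounds.
\end{theorem}

\begin{proof}
Let $\pi$ be either $\pi^*$ or a class flow that maximizes the continuous function $R$ over class flows. In both cases $R(\pi)\ge R(h)$ for every class flow $h$. The untolled equilibrium has $R=0$, so $R(\pi)\ge0$. Use the max-min transfers for $R(\pi)$, with associated incomes $z$.

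Fix $F$ and write $C^*=C^*(F)$ and $Q^*=Q^*(F)$. Let $h$ be a system-optimal flow for $F$, aggregated by class. The spread bound gives $C^\varphi(h)\le\kappa C^*$ for every profile $\varphi$. Let $\varphi^-$ minimize $C_0(\varphi)$, so that $C_0(\varphi^-)\ge\bar C_0/\kappa$. By~\eqref{eq:R},
\begin{equation}\label{eq:sandwich}
C_0(\varphi^-)-C^{\varphi^-}(\pi)\ \ge\ R(\pi)\ \ge\ R(h)\ \ge\ C_0(\varphi^-)-\kappa C^*.
\end{equation}
Hence $C^{\varphi^-}(\pi)\le\kappa C^*$. Proposition~\ref{prop:cap}(iii) now gives $C\le C^F(\pi)\le\kappa C^{\varphi^-}(\pi)\le\kappa^2C^*$.

For inequality, $R(\pi)\ge0$ and~\eqref{eq:sandwich} give $R(\pi)\ge R(\pi)/\kappa\ge\bar C_0/\kappa^2-C^*$. Therefore
\[
Q^*-Q_z=\beta\big(\bar C_0-C^*-R(\pi)\big)\le\theta_FQ^*.
\]
Proposition~\ref{prop:cap}(ii) gives $y\ge z$, so $Q_z\le Q_y\le Q^*$. Add a nonnegative constant to $y'$ to obtain $y''$ with total $Q^*$. Since $y'$ is user-favorable, $y''_g\ge\uq_i$. Lemma~\ref{lem:level} and~\eqref{eq:shift} then yield
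\[
L_y\ \ge\ \frac{\Lambda_z}{Q^*}\ \ge\ \frac{\Lambda_{y''}-(Q^*-Q_z)}{Q^*}\ \ge\ L_{y'}-\theta_F.
\]
Integrating over $[0,D]$ gives the bound on the Gini coefficient.
\end{proof}

None of these constants can be improved. This remains so if the planner knows the population, though not who belongs to which group, and may use menus, rotations and path-dependent refunds. The proof is in Appendix~\ref{app:tight}.

\begin{theorem}[Tightness]\label{thm:tight}
For every $\kappa>1$ and $\eta>0$, there are a linear instance of spread $\kappa$ with affine travel times, a population $F$, and a user-favorable static CPRR scheme with ex-post incomes $y'$, such that every user-favorable, incentive compatible outcome for $F$ satisfies
\[
C\ge(\kappa^2-\eta)C^*(F),\qquad
\max_u\,[L_{y'}(u)-L_y(u)]\ge(1-\eta)\theta_F,\qquad
\Gini(y)\ge\Gini(y')+(2-\eta)\theta_F.
\]
\end{theorem}

\subsection{Exact Efficiency with a Known Distribution}

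If the planner knows $F$ but cannot identify individual users, exact efficiency is attainable once the untolled equilibrium is sufficiently inefficient.

\begin{proposition}[Thresholds for Exact Efficiency]\label{prop:exact}
Let the spread be $\kappa>1$. A population $F$ admits a user-favorable static CPRR scheme with anonymous refunds and cost $C^*(F)$ in each of the following cases.
\begin{enumerate}
\item[(i)] $C_0(F)\ge\kappa^2C^*(F)$.
\item[(ii)] Time costs are linear with $[a_i,b_i]=[a,\kappa a]$ for all $i$, $\kappa\le5/4$, every $t_e$ is a polynomial with nonnegative coefficients, and $C_0(F)\ge(1+8(\kappa-1)^2)C^*(F)$.
\end{enumerate}
In (i), $\kappa^2$ cannot be replaced by a smaller number. In (ii), $8$ cannot be replaced by $1/336$.
\end{proposition}

The proof is in Appendix~\ref{app:exact}. In case (ii), either the system optimum is attainable or the untolled equilibrium is already close to optimal. The efficiency lost to private information is thus of second order in $\kappa-1$, uniformly in the degree. This is consistent with the small losses observed at low variance in the experiments of~\cite{jalota}.

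\section{Discussion}\label{sec:discussion}

A cap policy needs travel-time functions, class demands, verified incomes and ranges for time costs. The plan and the fees depend only on these data. The tolls depend on the actual population, but they cancel from every user's guarantee.

Several limitations remain. Theorem~\ref{thm:main} ranks policies by certified incomes. Realized incomes can be higher by unequal amounts, and realized inequality is controlled only through Theorem~\ref{thm:pointwise}. A rotating policy protects users on average, not on each day. As in~\cite{jalota}, refunds may be negative. We prove that clearing tolls exist, but not that a given price adjustment process finds them. Finally, choosing the plan includes the nonconvex system optimum problem as a special case, and we do not claim a polynomial-time algorithm.

\section{Conclusion}\label{sec:conclusion}

The compatibility of efficiency and equity proved in~\cite{jalota} extends to private, nonlinear time costs when both are measured by what a policy guarantees. In a given population some loss can be unavoidable, and we determined its worst-case size for total cost, the Lorenz curve and the Gini coefficient.

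Natural next questions are the sharp constant in Proposition~\ref{prop:exact}(ii), the case of private incomes, and elastic demand. In the last of these the untolled equilibrium depends on the population, so Lemma~\ref{lem:minimax} does not apply as it stands.

\appendix
\section{Proofs}

All examples use a network $N_n$ with $n$ routes from $o$ to $o'$. Route $j$ consists of the edges $e_j=(o,k_j)$ and $e_j'=(k_j,o')$. Every edge has $t(x)=x$ unless stated otherwise. A class that travels from $o$ to $k_j$ has only one path, so all its members have the same travel time. Incentive compatibility then forces all its groups to make the same net payment.

\subsection{Proof of Proposition~\ref{prop:phases}}\label{app:phases}

Let $n=m+1$. For $j=1,\dots,n$, class $A_j$ has unit demand from $o$ to $k_j$. Its value of time lies in $[1/2,3/2]$ if $j\le m$ and equals $1$ if $j=n$. Two classes with known values of time travel from $o$ to $o'$: class $H$ has demand $1$ and value $3$, and class $L$ has demand $2n-1$ and value $1$.

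Let $\xi_j$ be the flow of $H$ and $L$ on route $j$, and let $\zeta_j$ be the part belonging to $H$. Route $j$ takes time $1+2\xi_j$, and class $A_j$ takes time $1+\xi_j$. Without tolls, every $\xi_j=2$.

\paragraph{System optima.}
Suppose every $A_j$ has mean value of time $1$. Since $\sum_j\xi_j=2n$ and $\sum_j\zeta_j=1$, the total cost is a constant plus twice
\[
\sum_j\xi_j^2+2\sum_j\zeta_j\xi_j\ \ge\ \min_l\Big(\sum_j\xi_j^2+2\xi_l\Big).
\]
For fixed $l$, the last bracket has a unique minimizer $\xi^{(l)}$ subject to $\sum_j\xi_j=2n$. Its coordinate $l$ is $1+1/n$, its other coordinates are $2+1/n$, and the minimum is $4n+3+1/n$. Class $H$ fits on route $l$, so this bound is attained. The optimal through flows are therefore exactly $\xi^{(1)},\dots,\xi^{(n)}$. The untolled value of the left side is $4n+4$, so the optimal saving is $2(1-1/n)$.

Rotating uniformly among these $n$ optima gives each $A_j$ its untolled average time $3$. This plan saves $2(1-1/n)$ for every profile, so $S^*=2(1-1/n)$ by Lemma~\ref{lem:minimax}.

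\paragraph{Every optimum is needed.}
Let $F$ split each $A_j$ with $j\le m$ equally between the values $1/2$ and $3/2$. Its optimal saving is $S^*$. If a policy has $\sum_id_i\gamma_i=S^*$, then~\eqref{eq:account} shows that on $F$ every phase is system-optimal and $\Delta_g=\gamma_i$ for every group.

The two halves of $A_j$ have equal payments and equal gains but different values of time. Their average travel time must therefore equal the untolled time $3$. It also equals $3+1/n$ minus the total weight of the phases with through flow $\xi^{(j)}$. Hence each of $\xi^{(1)},\dots,\xi^{(m)}$ has weight $1/n$, and the remaining weight $1/n$ lies on $\xi^{(n)}$. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

Use $N_2$ with $t_{e_2'}(x)=x+2$, and let $\varepsilon>0$ be small. There are three classes.
\begin{itemize}
\item Class $A$ has demand $\varepsilon$ from $o$ to $k_1$ and values of time in $[1/\varepsilon,\kappa/\varepsilon]$.
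\item Class $B$ has demand $\varepsilon$ from $o$ to $k_2$ and values of time in $[b/\kappa,b]$, where $b=(1+3\varepsilon)/\varepsilon$.
\item Class $Z$ has demand $1$ from $o$ to $o'$ and known value of time $\varepsilon$.
\end{itemize}
In $F$, a fraction $\varepsilon$ of $A$ has the lowest value in its interval, and the rest has the highest. A fraction $\varepsilon$ of $B$ has the highest value, and the rest has the lowest. Class $Z$ is one group.

Let $\xi$ be the flow of $Z$ on route $2$. The two routes take times $\varepsilon+2-2\xi$ and $\varepsilon+2+2\xi$, so $\xi=0$ without tolls. The average travel times of $A$, $B$ and $Z$ are, respectively,
\[
\varepsilon+1-\xi,\qquad\varepsilon+\xi,\qquad\varepsilon+2-2\xi+4\xi^2.
\]

\paragraph{Only the untolled outcome is possible.}
Take a user-favorable, incentive compatible outcome, and let $\bar\xi$ be the average of $\xi$ over its phases. Apply user-favorability to the lowest value in $A$, to the highest value in $B$, and to $Z$:
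\[
\varepsilon p_A\le\bar\xi,\qquad\varepsilon p_B\le-(1+3\varepsilon)\bar\xi,\qquad p_Z\le2\varepsilon\bar\xi.
\]
The left sides sum to zero and the right sides to $-\varepsilon\bar\xi$. Thus $\xi=0$ in every phase, and all payments vanish.

\paragraph{Cost.}
As $\varepsilon\to0$, the total cost converges to $\kappa(1-\xi)+\xi/\kappa$, uniformly on $[0,1]$. Hence $C_0(F)\to\kappa$ and $C^*(F)\to1/\kappa$. Also $\bar C_0\to\kappa$. With $S=C_0(F)-C^*(F)$, we obtain
\[
\frac{C_0(F)}{C^*(F)}\to\kappa^2,\qquad\frac{S}{\bar C_0}\to1-\frac1{\kappa^2}.
\]

\paragraph{Inequality.}
With complete information, a static CPRR scheme can give every user of $B$ the gain $S/\varepsilon$ and everyone else the gain $0$. To obtain one, treat groups as classes and use the cap policy of a system-optimal flow. Let $y'$ be its incomes and $y$ the untolled incomes. Choose ex-ante incomes so that every $\uq_i>0$ and the users of $B$ are the poorest under both $y$ and $y'$.

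Let $Y$ be the total income of $B$ under $y$, and note that $Q^*=Q^*(F)=Q_y+\beta S$. Passing from $y$ to $y'$ lowers $\frac12\sum_{g,g'}d_gd_{g'}|y_g-y_{g'}|$ by $\beta S(D-\varepsilon)$. It follows that
\[
L_{y'}(\varepsilon)-L_y(\varepsilon)=\frac{\beta S}{Q^*}\Big(1-\frac Y{Q_y}\Big),\qquad
\Gini(y)-\Gini(y')=\frac{\beta S}{Q^*}\Big(\Gini(y)+1-\frac\varepsilon D\Big).
\]
As $q_A^0\to\infty$, we have $Y/Q_y\to0$ and $\Gini(y)\to1-\varepsilon/D$. Moreover, $\beta S/(Q^*\theta_F)$ does not depend on incomes and tends to $1$ as $\varepsilon\to0$. Taking $\varepsilon$ small and then $q_A^0$ large proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

Let $f^*$ be system-optimal for $F$, with edge flows $x^*$ and aggregate class flow $h$. Write $C_0=C_0(F)$ and $C^*=C^*(F)$.

\paragraph{Case (i).}
The last inequality in~\eqref{eq:sandwich} gives $R(h)\ge C_0/\kappa-\kappa C^*\ge0$. So $h$ supports a user-favorable cap policy with one phase. Its cost on $F$ is $C^*$, by Proposition~\ref{prop:cap}(iii) with $f'=f^*$. The example in Appendix~\ref{app:tight} shows that the threshold is sharp.

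\paragraph{Case (ii).}
Scale money so that $a=1$, and let $\delta=\kappa-1\le1/4$. Let $V_e\in[x_e^*,\kappa x_e^*]$ be the flow of $f^*$ on $e$, weighted by values of time. By the first-order conditions, $f^*$ is an equilibrium for the marginal cost tolls $\tau_e=V_et_e'(x_e^*)$~\cite{yanghuang}. Define
\[
\rho_i=\max_{v\in[1,\kappa]}\Big\{\min_{P\in\Pa_i}\big[vT_P(x^*)+\tau(P)\big]-vT_i^0\Big\},\qquad
B=\tau\cdot x^*-\sum_id_i\rho_i,
\]
and let $\hat v_i$ attain the maximum. If $B\ge0$, the refunds $\rho_i+B/D$ give the required scheme. We show that $B<0$ implies $C_0-C^*<8\delta^2C^*$.

\emph{Step 1: comparison with the optimal paths.} Let $U=\sum_{i,P}h_{P,i}(T_i^0-T_P(x^*))^+$ and $U'=\sum_{i,P}h_{P,i}(T_P(x^*)-T_i^0)^+$ be the total time gained and lost. Bounding the minimum in $\rho_i$ by an average over the paths of $h$ gives $0>B\ge U-\kappa U'$. Hence
\[
C_0-C^*\le\kappa U-U'<(\kappa-1/\kappa)U\le2\delta U.
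\]
Since $T_i^0\le T_P(x^0)$ for every $P\in\Pa_i$, we also have $U\le\sum_ex_e^*(t_e(x_e^0)-t_e(x_e^*))^+$.

\emph{Step 2: comparison with the untolled paths.} Averaging over the untolled paths instead gives
\begin{equation}\label{eq:edges}
0>B\ge\sum_e\Big[\hat V_e\big(t_e(x_e^0)-t_e(x_e^*)\big)-V_e\,t_e'(x_e^*)(x_e^0-x_e^*)\Big],
\end{equation}
where $\hat V_e\in[x_e^0,\kappa x_e^0]$ is the untolled flow weighted by the $\hat v_i$. Edges with $x_e^*=0$ contribute nonnegative terms, and we drop them.

Split each remaining $t_e$ into monomials $\alpha x^k$. For one monomial, put
\[
\omega=\alpha(x_e^*)^{k+1},\qquad r=x_e^0/x_e^*,\qquad s=r^k-1,
\]
with $s=0$ if $k=0$. Its term in~\eqref{eq:edges} is $\omega J$, where $J=\hat v\,rs-v\,k(r-1)$ for some $\hat v,v\in[1,\kappa]$.

Let $\psi(s)=s-\ln(1+s)$. For $r>0$, the inequality $r-1\le r\ln r$ gives $rs-k(r-1)\ge r\psi(s)$. There are three cases.
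\begin{itemize}
\item If $r\ge1$, then $k(r-1)\le s$, so $J\ge\psi(s)-\delta s$.
\item If $0<r<1$, then $-1<s\le0$ and $\psi(s)\ge s^2/2$, so $J\ge r(s^2/2+\delta s)\ge-\delta^2/2$.
\item If $r=0$, then $J\ge0$.
\end{itemize}
In all cases, $J\ge\psi(s^+)-\delta s^+-\delta^2/2$.

\emph{Step 3: averaging.} The weights $\omega$ sum to $\Theta=\sum_ex_e^*t_e(x_e^*)\in(0,C^*]$. Let $\bar s$ be the weighted mean of $s^+$, so that $U\le\Theta\bar s$ by Step~1. Jensen's inequality and~\eqref{eq:edges} give
\[
\psi(\bar s)<\delta\bar s+\delta^2/2.
\]
On $(0,\infty)$, the ratio $\psi(s)/s$ is increasing and $\psi(s)/s^2=\int_0^1\frac{u\,du}{1+us}$ is decreasing. If $\bar s\ge4\delta$, then, because $4\delta\le1$,
\[
\frac{\psi(\bar s)}{\bar s}\ge\frac{\psi(4\delta)}{4\delta}\ge4\delta(1-\ln2)>\frac98\delta\ge\delta+\frac{\delta^2}{2\bar s},
\]
which is a contradiction. Thus $\bar s<4\delta$, and $C_0-C^*<2\delta U\le8\delta^2C^*$.

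\paragraph{Lower bound for case (ii).}
Use $N_2$ with $t_{e_2'}(x)=x+6$. Class $A$ has unit demand from $o$ to $k_1$, split equally between the values $1$ and $\kappa$. Class $Z$ has unit demand from $o$ to $o'$, all of value $1$. If a flow $\xi$ of $Z$ takes route $2$, their average times are $2-\xi$ and $3+\xi+4\xi^2$. Without tolls, $\xi=0$.

A user-favorable static scheme with anonymous refunds has $p_A\le\xi$ and $p_Z\le-\xi-4\xi^2$. Since $p_A+p_Z=0$, it has $\xi=0$. But the total cost is $5+\delta-\delta\xi/2+4\xi^2$, which is lower by $\delta^2/64$ at $\xi=\delta/16$. As $C^*\le21/4$, we have $C_0\ge(1+\delta^2/336)C^*$, although no such scheme attains $C^*$. \qed

\end{document}
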